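\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\frob}{\mathrm{F}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\begin{document}

\title[Approximating the lattice programming gap]{A determinant formula and an approximation algorithm for the lattice programming gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Lambda$ be a sublattice of finite index in $\Z^k$ and let $l\in\Q^k_{>0}$. The lattice programming gap is the largest optimal value among the group problems
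\[
\min\{l\cdot x: x\equiv r \pmod\Lambda,\ x\ge 0\},\qquad r\in\Z^k.
\]
We give a formula, in terms of determinants of linear images of $\Lambda$, that determines the gap of every instance up to a factor $O(\log k)$. Both of its bounds have the optimal order. We also approximate the gap in polynomial time within a factor $\exp(O(\sqrt{\log\det\Lambda}))$, for any number of variables. In particular, the Frobenius number $\frob$ can be approximated in polynomial time within a factor $\frob^{o(1)}$. Any smaller power of $\log\det\Lambda$ in the exponent would give a subexponential approximation of the length of a shortest lattice vector in polynomial time.
\end{abstract}

\maketitle

\section{Introduction and statement of results}

Let $A\in\Z^{m\times n}$ have rank $m$, and fix an optimal basis for the linear relaxation of the integer program
\[
\min\{c\cdot x: Ax=b,\ x\in\Z^n_{\ge0}\}.
\]
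The group relaxation of Gomory \cite{Gomory} requires all variables to be integral, but only the $k=n-m$ nonbasic ones to be nonnegative. If $Ax=b$ has an integer solution, elimination of the basic variables turns the relaxation into a \emph{group problem}
\begin{equation}\label{group}
\min\{l\cdot x: x\equiv r\pmod\Lambda,\ x\ge0\},
\end{equation}
where $l$ is the vector of reduced costs. Its value is the amount by which the relaxation improves on the linear programming bound.

From now on $k\ge2$, $l\in\Q^k_{>0}$, and $\Lambda\subset\Z^k$ is any $k$-dimensional lattice with $N=\det\Lambda\ge2$, given by a basis. The \emph{lattice programming gap} $\gap(\Lambda,l)$ of Ho\c{s}ten and Sturmfels \cite{HS} is the maximum of \eqref{group} over $r\in\Z^k$. Aliev \cite{Aliev} proved that computing it is NP-hard and that
\begin{equation}\label{aliev}
\rho_k(Nl_1\cdots l_k)^{1/k}-\sum_{i=1}^k l_i\le\gap(\Lambda,l)\le C_{k,l}N,
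\end{equation}
with an optimal constant $\rho_k$ and the optimal order in $N$ on the right. The two sides differ by a power of $N$. This leaves two questions about an individual instance: which determinants govern its gap, and how accurately can the gap be estimated in polynomial time?

The first question has been answered in two special situations. The sum $\gap(\Lambda,l)+\sum l_i$ is the covering radius of a simplex \cite{Aliev}. Kannan and Lov\'asz \cite{KL} compared covering radii with determinants of projected lattices. After the work in \cite{RS,RR,LRR}, the loss in this comparison was reduced to $O(\log k)$ in the preprint \cite{FS}. This locates the gap when it is at least of the order of $\sum l_i$, but the gap can be much smaller than that. At the other extreme, if $2\Z^k\subset\Lambda$ and $l=(1,\dots,1)$, the gap is the covering radius of a binary code, and Guruswami, Micciancio and Regev \cite{GMR} showed that $\log N$ approximates it within $O(\log k)$.

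We answer the question for all instances. Let $|\cdot|$ be the Euclidean norm and let $\tau>0$. We call a linear surjection $P:\R^k\to\R^d$, $0\le d\le k$, \emph{$\tau$-admissible} if $P\Lambda$ is a lattice and
\[
|Pe_i|\le\min\{1,l_i/\tau\},\qquad i=1,\dots,k.
\]
The zero lattice has determinant one, and logarithms are natural. Put
\[
D(\tau)=\sup\{\det(P\Lambda): P\text{ is $\tau$-admissible}\},\qquad
\kappa(\Lambda,l)=\int_0^\infty\log D(\tau)\,d\tau.
\]

\begin{theo}\label{main}
For all $\Lambda$ and $l$,
\begin{equation}\label{formula}
\frac{\kappa(\Lambda,l)}{600\log k}\le\gap(\Lambda,l)\le200\,\kappa(\Lambda,l).
\end{equation}
\end{theo}

Both bounds are optimal up to the numerical constants, already for unit costs. If $\Lambda=q\Z^k$, then $D(\tau)=\max\{1,q\min\{1,1/\tau\}\}^k$ and $\kappa=\gap=k(q-1)$. If $k=2^q-1$ and $\Lambda$ is the kernel of the map sending $e_1,\dots,e_k$ to the nonzero elements of $(\Z/2\Z)^q$, then $\gap=1$ and $\kappa\ge\log(k+1)$.

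The formula extends the lower bound in \eqref{aliev} in the following sense. Using only $P=\diag(\min\{1,l_i/\tau\})$ and integrating up to $(Nl_1\cdots l_k)^{1/k}$ gives
\[
\kappa(\Lambda,l)\ge k(Nl_1\cdots l_k)^{1/k}-\sum_{i=1}^k l_i.
\]

The upper bound in \eqref{formula} is proved by selecting variables, one scale of costs at a time, until a covering theorem can be applied without loss from the term $\sum l_i$. The selection uses the canonical filtration of a lattice \cite{Grayson}, as do \cite{RS,RR}. The covering theorem is that of \cite{FS}, and it enters only through Lemma \ref{cover}. The lower bound combines Maurey's sampling method \cite{Pisier} with an entropy inequality that telescopes over the scales. The selection also gives the following result.

\begin{coro}\label{select}
There is a set $I\subset\{1,\dots,k\}$ with $\sum_{i\in I}l_i=O(\log k)\,\gap(\Lambda,l)$ such that, for every $r$, the problem \eqref{group} has a feasible solution supported on $I$ of cost $O(\log k)\,\gap(\Lambda,l)$.
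\end{coro}

Thus an abelian Cayley digraph of degree $k$ and diameter $R$ has a spanning Cayley subdigraph whose degree and diameter are both $O(R\log k)$. The second example above shows that the logarithm is needed.

Approximating the gap within any constant factor is NP-hard, already for codes \cite{GMR}. Theorem \ref{main} limits how far such hardness can extend.

\begin{coro}\label{conp}
For an absolute constant $C$, the problem of distinguishing $\gap(\Lambda,l)\le R$ from $\gap(\Lambda,l)>CR\log k$ belongs to coNP.
\end{coro}

We turn to the second question. Basis reduction approximates the covering radius of a simplex within $2^{O(k)}$. The next guarantee does not depend on $k$.

\begin{theo}\label{algo}
There is a deterministic polynomial time algorithm which, given $\Lambda$ and $l$, computes a number $U$ with
\[
\gap(\Lambda,l)\le U\le\exp\big(O(\sqrt{\log N})\big)\,\gap(\Lambda,l).
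\]
Given also $r\in\Z^k$, it finds a feasible solution of \eqref{group} of cost at most $U$.
\end{theo}

The proof uses the known observation that the LLL algorithm performs better on integer lattices of small determinant \cite{CL,DW}, together with a version of the greedy spanner construction \cite{spanner}.

Let $a=(a_1,\dots,a_{k+1})$ consist of positive integers with greatest common divisor one, the smallest being $a_{k+1}\ge2$. The Frobenius number $\frob(a)$ is the largest integer outside the semigroup they generate. With $\Lambda_a=\{x\in\Z^k:\sum a_ix_i\equiv0\pmod{a_{k+1}}\}$ and $l_a=(a_1,\dots,a_k)$ we have $\gap(\Lambda_a,l_a)=\frob(a)+a_{k+1}$, see \cite{Aliev}. As $\frob(a)\ge a_{k+1}-1$,
\begin{equation}\label{frob}
\frob(a)\le\gap(\Lambda_a,l_a)\le3\frob(a).
\end{equation}
A solution of $\sum_{i\le k} a_ix_i\equiv b\pmod{a_{k+1}}$ of cost at most $b$ extends to a representation of $b$. Hence Theorem \ref{algo} has the following consequence.

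\begin{coro}
In polynomial time one can compute $U$ with
\[
\frob(a)<U\le\exp\big(O(\sqrt{\log a_{k+1}})\big)\,\frob(a)=\frob(a)^{1+o(1)},
\]
and write any given integer $b\ge U$ as a nonnegative integer combination of $a_1,\dots,a_{k+1}$.
\end{coro}

The algorithm of Aliev and Henk \cite{AH} finds representations above a threshold expressed through $k$ and $|a|$. Here the threshold is tied to $\frob(a)$ itself. Our last result is a conditional lower bound for the exponent $1/2$.

\begin{theo}\label{hard}
Let $0<\epsilon<1/2$. Suppose that $\frob(a)$ can be approximated in polynomial time within $\exp(O((\log a_{k+1})^{1/2-\epsilon}))$. Then the length of a shortest nonzero vector of an $n$-dimensional rational lattice can be approximated in polynomial time within $\exp(O(n^{1-2\epsilon}))$.
\end{theo}

By \eqref{frob}, the same applies to $\gap(\Lambda,l)$ with $N$ in place of $a_{k+1}$. For comparison, block reduction achieves the factor $\exp(O(n\log\log n/\log n))$ in polynomial time \cite{Schnorr,AKS}.

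\section{$\gap(\Lambda,l)$ and projections of lattices}

Write $G=\Z^k/\Lambda$ and $g_i=e_i+\Lambda$. For $J\subset\{1,\dots,k\}$, let $G_J$ be the subgroup generated by the $g_i$ with $i\in J$, and let $\Lambda_J=\Lambda\cap\R^J$. Denote by $\rho(K,L)$ the least $\rho$ such that $\rho K+L$ covers the space. Put $\Delta_l=\{x\ge0:l\cdot x\le1\}$. We will use \cite[Lemma 3.1]{Aliev}, which also holds trivially in dimension one:
\begin{equation}\label{rho}
\rho(\Delta_l,\Lambda)=\gap(\Lambda,l)+\sum_{i=1}^k l_i.
\end{equation}

\begin{lemma}\label{basic}
The function $D$ is nonincreasing. It equals $N$ for $\tau\le\min l_i$ and $1$ for $\tau\ge N\max l_i$. If $\tau\le\tau'$, then $D(\tau)\le(\tau'/\tau)^kD(\tau')$.
\end{lemma}

\begin{proof}
Monotonicity is clear. If $P$ is $\tau$-admissible, then $P\Lambda$ has index at most $N$ in $P\Z^k$. Hadamard's inequality, applied to $d$ independent vectors $Pe_i$, gives $\det(P\Lambda)\le N\min\{1,\max l_i/\tau\}^d$. The identity map and the zero map attain the stated values. Finally, $(\tau/\tau')P$ is $\tau'$-admissible.
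\end{proof}

Let $M$ be a primitive sublattice of a lattice $L$. The \emph{quotient} $L/M$ is the image of $L$ under the orthogonal projection $\pi$ onto $M^\perp$, so that $\det L=\det M\det(L/M)$. For any sublattice $S\subset L$,
\begin{equation}\label{sub}
\det S\ge\det(S\cap M)\det(\pi S),\qquad \rk S=\rk(S\cap M)+\rk(\pi S),
\end{equation}
because a further orthogonal projection maps $S/(S\cap M)$ bijectively onto $\pi S$. Call $L$ \emph{$\theta$-sparse} if $\det S\ge\theta^{\rk S}$ for all its sublattices $S$. Call it \emph{$\theta$-dense} if $\det Q\le\theta^{\rk Q}$ for all its quotients $Q$. The next lemma is standard, cf.\ \cite{Grayson}.

\begin{lemma}\label{filt}
\begin{itemize}
\item[(i)] If $M$ minimises $\theta^{-\rk M}\det M$ among the sublattices of $L$, then $M$ is primitive and $\theta$-dense, and $L/M$ is $\theta$-sparse.
\item[(ii)] If $M$ is primitive and both $M$ and $L/M$ are $\theta$-dense, then so is $L$.
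\end{itemize}
\end{lemma}

\begin{proof}
A minimiser exists, since only finitely many sublattices have determinant below a given bound. For (i), compare $M$ with its saturation, with its primitive sublattices, and with the preimages of the sublattices of $L/M$.

The quotients of $L$ are dual to the primitive sublattices of $L^*$. So $L$ is $\theta$-dense exactly when $L^*$ is $\theta^{-1}$-sparse. Now $(L/M)^*$ is a primitive sublattice of $L^*$ with quotient $M^*$, and (ii) follows from \eqref{sub}.
\end{proof}

We need the following form of the subspace flatness theorem.

\begin{theo}[{\cite[Theorem 1.2 and (2.1)]{FS}}]\label{flat}
Let $K\subset\R^n$ be a convex body and $L\subset\R^n$ a lattice of rank $n$. Let $R_d$ be the supremum of $(\det(\pi L)/\vol_d(\pi K))^{1/d}$ over the orthogonal projections $\pi$ of rank $d$ for which $\pi L$ is a lattice. Put $\eta_d=\max_{d\le j\le n}R_j/(j!)^{1/j}$. Then
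\[
\rho(K,L)\le\eta_1+\sum_{d=1}^n\eta_d.
\]
\end{theo}

\begin{lemma}\label{cover}
If $L\subset\R^n$ is $\theta$-dense of rank $n$ and $w\in\R^n_{>0}$, then $\rho(\Delta_w,L)\le\pi\e\,\theta\sum_{j=1}^n w_j$.
\end{lemma}

\begin{proof}
Let $\Pi$ be an orthogonal projection of rank $d$. For a $d$-element set $S$ of indices, let $v_S$ be the volume of the parallelepiped spanned by $\Pi e_j$, $j\in S$. Then $v_S\le d!\vol_d(\Pi\Delta_w)\prod_{j\in S}w_j$, while $\sum_S v_S^2=1$ by the Cauchy--Binet formula. Let $\sigma_d$ be the $d$th elementary symmetric function of $w_1^2,\dots,w_n^2$. We obtain $d!\vol_d(\Pi\Delta_w)\ge\sigma_d^{-1/2}$, and so $R_d/(d!)^{1/d}\le\theta\sigma_d^{1/(2d)}$.

Let $s>0$. If $\eta_d>\e\theta s$, then for some $d'\ge d$
\[
\e^{2d'}<\sigma_{d'}s^{-2d'}\le\prod_{j=1}^n(1+w_j^2/s^2).
\]
The number of such $d$ is therefore at most $\frac12\sum_j\log(1+w_j^2/s^2)$. Integration over $s$ gives
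\[
\sum_{d=1}^n\eta_d\le\frac{\e\theta}{2}\sum_{j=1}^n\int_0^\infty\log(1+w_j^2/s^2)\,ds=\frac{\pi\e\theta}{2}\sum_{j=1}^n w_j,
\]
and Theorem \ref{flat} applies.
\end{proof}

\section{$\gap(\Lambda,l)$ and the entropy of optimal solutions}\label{entropy}

In this section we assume $\gap(\Lambda,l)=1$. We write $H$ for Shannon entropy, $h$ for differential entropy and $\MI$ for mutual information. Differential entropy in a space of dimension zero is zero.

Fix one optimal solution of \eqref{group} for each element of $G$, and let $X$ be the solution belonging to a uniformly random element. Given $X$, draw independent indices $\xi_1,\xi_2,\ldots\in\{0,1,\dots,k\}$, each equal to $i\ge1$ with probability $l_iX_i$ and to $0$ with probability $1-l\cdot X$. Put $H_t=H(\xi_1,\dots,\xi_t)$.

\begin{lemma}\label{ent}
We have $D(3)=1$, and for every integer $t\ge1$
\begin{equation}\label{scale}
\log D(1/t)\le2H_t-H_{2t}+56t+\log k\sum_{i:\,3l_i>1/t}\E X_i.
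\end{equation}
\end{lemma}

\begin{proof}
Let $P:\R^k\to\R^d$ be $\tau$-admissible. Put $J=\{i:l_i\le\tau/3\}$, let $E$ be the span of the $Pe_i$ with $i\in J$, and let $p=\dim E$. Put $V=\sum_{i\in J}X_iPe_i\in E$ and $Y=(X_i)_{i\notin J}$.

Choose a basis $v_1,\dots,v_d$ of $\R^d$ among the $Pe_i$, the first $p$ vectors having indices in $J$. Its Gram--Schmidt vectors satisfy $|v_j^*|\le1$ for all $j$, and $|v_j^*|\le1/3$ for $j\le p$. Let $B$ be uniform on the box $\sum_j[-\frac12,\frac12)v_j^*$, independently of everything else. Write $B=B_0+B_1$ with $B_0\in E$ and $B_1\in E^\perp$.

The box is a fundamental domain of a sublattice of $P\Z^k$, so $B$ is uniform modulo $P\Z^k$. Also $PX$ is uniform on $P\Z^k/P\Lambda$. Hence $PX+B$ is uniform modulo $P\Lambda$, and its density on $\R^d$ is at most $1/\det(P\Lambda)$. Conditioning on $Y$ and using $h(B_1)\le0$, we get
\begin{equation}\label{det}
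\log\det(P\Lambda)\le h(PX+B)\le H(Y)+h(V+B_0),
\end{equation}
where the last entropy is taken in $E$.

If $\tau=3$, then $l\cdot X\le1$ implies $Y=0$ and $|V|\le1/3$. So $V+B_0$ lies in a unit cube of $E$, and \eqref{det} gives $D(3)=1$.

Now let $\tau=1/t$. Gibbs' inequality with the distribution $\prod_{i\notin J}(1-1/k)k^{-y_i}$ gives
\begin{equation}\label{Y}
H(Y)\le2+\log k\sum_{i\notin J}\E X_i.
\end{equation}
It remains to prove $h(V+B_0)\le2H_t-H_{2t}+54t$. This is clear if $p=0$, so assume $p\ge1$. Put $u_i=Pe_i/(tl_i)$ for $i\in J$, and $u_i=0$ for all other $i$, including $i=0$. Then $|u_i|\le1$. The sums
\[
W=\sum_{j=1}^t u_{\xi_j},\qquad W'=\sum_{j=t+1}^{2t}u_{\xi_j}
\]
have conditional mean $V$ given $X$. They satisfy
\[
\E|W-V|^2=\E|W'-V|^2\le t,\qquad \MI(W;W')\le2H_t-H_{2t}.
\]

Let $\alpha=1/108$, so that $\E|B_0|^2\le\alpha p$. Let $\Gamma$ be an independent centred Gaussian vector in $E$ with variance $\alpha$ in every direction, and put $Z=V+B_0+\Gamma$. Then $h(V+B_0)\le h(Z)$. The inequality $\MI(Z;W)\le\MI(W';W)+\MI(Z;W\mid W')$ can be written as
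\[
h(Z)\le\MI(W;W')+h(Z\mid W)+h(Z\mid W')-h(Z\mid W,W').
\]
We have $\E|Z-W|^2\le2\alpha p+t$. Since the Gaussian maximises entropy for a given second moment, $h(Z\mid W)$ and $h(Z\mid W')$ are both at most $\frac p2\log(2\pi\e(2\alpha+t/p))$. On the other hand, $h(Z\mid W,W')\ge h(\Gamma)=\frac p2\log(2\pi\e\alpha)$. As $8\pi\e\alpha<1$,
\[
h(Z)-\MI(W;W')\le\frac p2\log(8\pi\e\alpha)+p\log\Big(1+\frac{t}{2\alpha p}\Big)\le54t.
\]
Together with \eqref{det} and \eqref{Y}, this proves \eqref{scale}.
\end{proof}

\section{Proof of Theorem \ref{main} and Corollary \ref{select}}

\emph{The lower bound.} Both $\gap$ and $\kappa$ are homogeneous of degree one in $l$, so assume $\gap(\Lambda,l)=1$. Let $T$ be the power of two with $k\le T<2k$, and put
\[
\Sigma=\sum_{t=1,2,4,\dots,T}\frac{\log D(1/t)}{t}.
\]
We apply \eqref{scale} to each term. The terms $(2H_t-H_{2t})/t=2(H_t/t-H_{2t}/(2t))$ telescope, and their sum is at most $2H_1\le2\log(k+1)$. For each $i$, the numbers $1/t$ smaller than $3l_i$ add up to at most $6l_i$. Since $l\cdot X\le1$,
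\[
\Sigma\le2\log(k+1)+56\log_2(4k)+6\log k\le252\log k.
\]
By Lemmas \ref{basic} and \ref{ent},
\[
\int_0^{1/T}\log D\le\frac{\log D(1/T)+k}{T},\qquad
\int_{1/T}^2\log D\le\Sigma,\qquad
\int_2^\infty\log D\le\log D(1).
\]
Hence $\kappa(\Lambda,l)\le2\Sigma+1\le600\log k$.

\medskip
\emph{The upper bound.} A \emph{list} $A$ is a finite sequence of pairs $(i_1,w_1),\dots,(i_n,w_n)$ with $1\le i_j\le k$ and $w_j\ge l_{i_j}$. Indices may repeat. In $\R^n$ put
\[
f_j=(l_{i_j}/w_j)e_j,\qquad Z_A=\Z f_1+\dots+\Z f_n.
\]
Define $\phi:Z_A\to G$ by $\phi(f_j)=g_{i_j}$. Let $L_A$ be its kernel and $G_A$ its image. We will construct a list with
\begin{equation}\label{goal}
G_A=G,\qquad L_A\text{ $4$-dense},\qquad \sum_j w_j\le\frac4{\log2}\,\kappa(\Lambda,l).
\end{equation}

A \emph{state} is a pair $(A,M)$, where $M$ is a primitive $4$-dense sublattice of $L_A$ and $L_A/M$ is $2$-sparse. Its potential is
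\[
\Phi(A,M)=[G:G_A]\,2^{-\rk(L_A/M)}\det(L_A/M)\ge1.
\]
For $\theta\in\{2,4\}$, \emph{reduction at level $\theta$} replaces $M$ by the preimage in $L_A$ of a sublattice $S\subset L_A/M$ that minimises $\theta^{-\rk S}\det S$. By Lemma \ref{filt}, it turns any pair with $M$ primitive and $4$-dense into a state whose quotient is $\theta$-sparse.

In the next two lemmas $(A,M)$ is a state and $(A,M^+)$ is its reduction at level $4$. We denote by $\pi$ and $\pi^+$ the orthogonal projections onto $M^\perp$ and $(M^+)^\perp$, and put $L=L_A/M$ and $L^+=L_A/M^+$.

\begin{lemma}\label{step}
Let $l_i\le\tau$. At least one of the following holds.
\begin{itemize}
\item[(a)] There is $z\in Z_A$ with $\phi(z)=g_i$ and $|\pi^+z|\le2l_i/\tau$.
\item[(b)] Appending $(i,\tau)$ to $A$ and reducing $M$ at level $2$ gives a state of potential at most $\Phi(A,M)/2$.
\end{itemize}
\end{lemma}

\begin{proof}
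Let $A'$ be the longer list, $\epsilon=l_i/\tau\le1$ and $m=[G_{A'}:G_A]$. Since $L_A=L_{A'}\cap\R^n$, the lattice $M$ is primitive in $L_{A'}$. The quotient $L'=L_{A'}/M$ meets $\R^n$ in $L$, and its last coordinates form the group $m\epsilon\Z$. So $\det L'=m\epsilon\det L$. If $S\subset L'$ is the sublattice used in the reduction, the potential is multiplied by
\[
\omega=\frac\epsilon2\cdot\frac{2^{\rk S}}{\det S}.
\]
Assume $\omega>1/2$. As $L$ is $2$-sparse, $S$ is not contained in $L$. Write $S=S_0+\Z v$, where $S_0=S\cap L$ and the last coordinate of $v$ is a positive multiple of $m\epsilon$. Let $\nu\ge m\epsilon$ be the distance from $v$ to the span of $S_0$. Then
\[
\omega=\frac\epsilon\nu\cdot\frac{2^{\rk S_0}}{\det S_0}.
\]
Both factors are at most one, so both exceed $1/2$.

From $\nu<2\epsilon$ we see that the last coordinate of $v$ is $\epsilon$. Thus $v=f_{n+1}-\pi z$ for some $z\in Z_A$ with $\phi(z)=g_i$, and $\pi z$ lies within $2\epsilon$ of the span of $S_0$.

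Since $L$ is $2$-sparse and $L^+$ is $4$-sparse, \eqref{sub} gives $\det S_0\ge2^{\rk S_0+\rk(\pi^+S_0)}$. The bound on the second factor forces $\pi^+S_0=\{0\}$. Hence $|\pi^+z|\le2\epsilon$.
\end{proof}

\begin{lemma}\label{stop}
Suppose that all $w_j\le\tau$ and that (a) holds for every $i$ with $l_i\le\tau$. Then $\Phi(A,M^+)\le D(\tau)$.
\end{lemma}

\begin{proof}
Let $J=\{i:l_i\le\tau\}$. Every $i_j$ lies in $J$, so (a) gives $G_A=G_J$. For $i\in J$ choose $z_i$ as in (a). Define $P_0:\R^J\to(M^+)^\perp$ by $P_0e_i=\pi^+z_i$. The vector $\pi^+(f_j-z_{i_j})$ belongs to $L^+$ and has length at most $3$. Nonzero vectors of $L^+$ have length at least $4$. Therefore
\[
P_0e_{i_j}=\pi^+f_j\qquad\text{for all }j.
\]
It follows that $P_0$ is surjective and $P_0\Lambda_J\supset L^+$. Conversely, if $x\in\Lambda_J$, then $\sum x_iz_i\in L_A$, so $P_0x\in L^+$.

Let $P$ be the orthogonal direct sum of $\frac12P_0$ and the identity on the coordinates outside $J$. Projection onto those coordinates maps $P\Lambda$ onto a lattice of determinant $[G:G_J]$, with kernel $\frac12L^+$. Thus $P\Lambda$ is a lattice of determinant $\Phi(A,M^+)$, and $P$ is $\tau$-admissible.
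\end{proof}

Put $\tau_s=2^s\min l_i$. We start with the empty list, whose potential is $N=D(\tau_0)$, and proceed in stages $s=1,2,\dots$. Stage $s$ uses $\tau=\tau_s$. As long as (a) fails for some $i$ with $l_i\le\tau_s$, we perform the operation in (b). When no such $i$ remains, we pass to $(A,M^+)$ and end the stage.

By Lemma \ref{stop}, stage $s$ begins with potential at most $D(\tau_{s-1})$. By Lemma \ref{step}, it appends at most $\log_2D(\tau_{s-1})$ pairs. Since $D$ is nonincreasing,
\[
\sum_j w_j\le\sum_{s\ge1}\tau_s\log_2D(\tau_{s-1})
\le\frac4{\log2}\sum_{s\ge1}\int_{\tau_{s-1}/2}^{\tau_{s-1}}\log D(\tau)\,d\tau
\le\frac4{\log2}\,\kappa(\Lambda,l).
\]
We stop after the first stage with $D(\tau_s)=1$. At that point
\[
1\ge\Phi(A,M^+)\ge[G:G_A]\,2^{\rk L^+}.
\]
So $G_A=G$ and $L_A=M^+$, which proves \eqref{goal}.

Consider the group problem with $\Lambda'=\{y\in\Z^n:\sum y_jg_{i_j}=0\}$ and costs $l'_j=l_{i_j}$. The map $y\mapsto\sum y_jf_j$ takes $\Lambda'$ to $L_A$ and $\Delta_{l'}$ to $\Delta_w$. By \eqref{rho}, Lemma \ref{cover} and \eqref{goal},
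\begin{equation}\label{final}
\gap(\Lambda',l')+\sum_j l_{i_j}=\rho(\Delta_w,L_A)\le\frac{16\pi\e}{\log2}\,\kappa(\Lambda,l)\le200\,\kappa(\Lambda,l).
\end{equation}
As $G_A=G$, every problem \eqref{group} has a feasible solution of cost at most $\gap(\Lambda',l')$ supported on $I=\{i_1,\dots,i_n\}$. This proves the upper bound in \eqref{formula}. Corollary \ref{select} follows from \eqref{final} and the lower bound.

\section{Proof of Corollary \ref{conp}}

With $\tau_s$ as above, monotonicity of $D$ shows that
\begin{equation}\label{riemann}
\tau_0\log N+\sum_{s\ge1}\tau_{s-1}\log D(\tau_s)
\end{equation}
lies between $\kappa/2$ and $\kappa$. By Lemma \ref{basic}, only polynomially many terms are nonzero. The certificate consists of a rational $\tau_s$-admissible matrix $P_s$ for each of them. Admissibility and $\det(P_s\Lambda)$ can be checked in polynomial time.

We show that matrices of polynomial size suffice. Let $P$ be admissible of rank $d\ge1$ with $\det(P\Lambda)\ge1$. The lattice $P^t(P\Lambda)^*$ is contained in $\Lambda^*\subset N^{-1}\Z^k$ and has determinant $\sqrt{\det PP^t}/\det(P\Lambda)\le k^{d/2}$. A reduced basis of it therefore has polynomial size. Taking this basis as the rows of $Q$, we have $P=SQ$, where $Q\Lambda=\Z^d$ and $|\det S|=\det(P\Lambda)$. The entries of $S=PQ^t(QQ^t)^{-1}$ are at most exponential in a polynomial of the input size. Shrinking $S$ slightly and rounding it to polynomially many bits preserves admissibility. The resulting change in $\log|\det S|$ can be made smaller than $2^{-q}$ for any prescribed polynomial $q$ of the input size.

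Since $\kappa\ge\tau_0\log2$, replacing $D(\tau_s)$ by $\det(P_s\Lambda)$ in \eqref{riemann} certifies a lower bound $\kappa'$ for $\kappa$ with $\kappa'\ge\kappa/3\ge\gap(\Lambda,l)/600$. If $\gap(\Lambda,l)>10^6R\log k$, then $\kappa'>1600R\log k$. By \eqref{formula}, no certificate achieves $\kappa'>600R\log k$ when $\gap(\Lambda,l)\le R$.

\section{Proof of Theorem \ref{algo}}

Put $n=\lceil\log_2N\rceil$, $m=2\lceil\sqrt n\,\rceil$ and $\gamma=2^{m/2}$. For $I\subset\{1,\dots,k\}$ let $L_I=\diag(l_i)_{i\in I}\Lambda_I$. Denote the Euclidean covering radius by $\mu$.

\begin{lemma}\label{lll}
Let $1\le|I|\le n$ and $\lambda\ge\max_{i\in I}l_i$. In polynomial time one can find a basis of $L_I$ whose Gram--Schmidt lengths $\beta_j$ are all at most $\gamma\max\{\lambda,2\mu(L_I)\}$. Given a rational $y$, one can also find $y'\in y+L_I$ with
\[
|y'|\le\tfrac12\sqrt n\max_j\beta_j
\qquad\text{and}\qquad
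|y'|\le2\sqrt n\,\gamma\max\{\lambda,\operatorname{dist}(y,L_I)\}.
\]
\end{lemma}

\begin{proof}
Start from a triangular basis of $\Lambda_I$. Its positive diagonal entries have product $|G_I|\le N$. The corresponding basis of $L_I$ therefore satisfies
\begin{equation}\label{profile}
\prod_j\max\{1,\beta_j/\lambda\}\le N.
\end{equation}
Run the LLL algorithm \cite{LLL} on this basis. Size reduction does not change the $\beta_j$. A swap replaces two adjacent lengths by two numbers that lie between them and have the same product. By convexity of $x\mapsto\max\{0,x\}$, it preserves \eqref{profile}. The output also satisfies $\beta_{j+1}\ge\beta_j/\sqrt2$. We claim that
\begin{equation}\label{drop}
\beta_i\le\gamma\max\{\lambda,\beta_j\}\qquad\text{for }i\le j.
\end{equation}
Otherwise $j-i>m$ and $\beta_{i+s}>2^{(m-s)/2}\lambda$ for $0\le s\le m$. The product in \eqref{profile} would then exceed $2^{m^2/4}\ge N$.

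Half of the $i$th Gram--Schmidt vector is at distance at least $\frac12\min_{j\ge i}\beta_j$ from $L_I$. With \eqref{drop}, this proves the bound on $\beta_i$.

The nearest plane algorithm \cite{Babai} finds $y'\in y+L_I$ whose $j$th coordinate in the orthonormal Gram--Schmidt frame is at most $\beta_j/2$ in absolute value. This gives the first bound on $|y'|$. Let $y^*$ be a shortest vector of $y+L_I$. If $y'\ne y^*$, let $j$ be the index of the last nonzero coefficient of $y'-y^*$ in the basis. The coordinates of $y'$ and $y^*$ after the $j$th agree, and $|y^*|\ge\beta_j/2$. By \eqref{drop},
\[
|y'|^2\le|y^*|^2+\tfrac14n\gamma^2\max\{\lambda,2|y^*|\}^2,
\]
which gives the second bound.
\end{proof}

For $g\in G$, let $\delta_I(g)$ be the least value of $\sum_{i\in I} l_i|x_i|$ over $x\in\Z^I$ with $\sum x_ig_i=g$. It is infinite if $g\notin G_I$. Put $\Gamma=2n\gamma$. Membership in $G_I$ can be tested, and some representation found, by the Hermite normal form. Lemma \ref{lll} then produces a representation $x$ of $g\in G_I$ with
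\begin{equation}\label{decode}
\sum_{i\in I}l_i|x_i|\le\Gamma\max\{\lambda,\delta_I(g)\}.
\end{equation}

Order the variables so that $l_1\le\dots\le l_k$ and start with $I=\emptyset$. For $i=1,\dots,k$, add $i$ to $I$ if $g_i\notin G_I$, or if the representation \eqref{decode} of $g_i$, with $\lambda=l_i$, costs more than $n\Gamma l_i$.

Just before $i$ is added we have $\delta_I(g_i)>nl_i$. So $g_i$ is not a combination of the previously selected elements with coefficients $0,\pm1$. By induction, the subset sums of the selected elements are distinct, and $|I|\le n$ throughout. Once $i$ has been processed, $\delta_I(g_i)\le n\Gamma l_i$. At the end, therefore, $G_I=G$ and
\[
\delta_I(g)\le n\Gamma\,\gap(\Lambda,l)\qquad\text{for all }g\in G.
\]

Let $i$ be the last selected index and put $\lambda=l_i$. If $l_i>\gap(\Lambda,l)$, an optimal solution for $g_i$ uses only variables preceding $i$. Then $nl_i<\delta_{I\setminus\{i\}}(g_i)\le n\Gamma\,\gap(\Lambda,l)$. In either case $\lambda\le\Gamma\,\gap(\Lambda,l)$. Rounding a real point to $\diag(l_j)\Z^I$ now shows that
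\[
\mu(L_I)\le\max_g\delta_I(g)+n\lambda\le2n\Gamma\,\gap(\Lambda,l).
\]
Hence the basis in Lemma \ref{lll} has $\beta:=\max_j\beta_j\le4n\gamma\Gamma\,\gap(\Lambda,l)$.

Choose a rational $b$ with $n\beta/2\le b\le n\beta$ and output $U=2nb$. Then
\[
U\le16n^4\gamma^2\,\gap(\Lambda,l)=\exp\big(O(\sqrt{\log N})\big)\,\gap(\Lambda,l).
\]
Given $r$, find $z\in\Z^I$ congruent to $r$ and apply Lemma \ref{lll} to $y=(l_jz_j-b)_{j\in I}$. We obtain $x\in z+\Lambda_I$ with $|l_jx_j-b|\le b$ for all $j\in I$. This $x$ is feasible for \eqref{group} and costs at most $U$. In particular, $\gap(\Lambda,l)\le U$.

\section{Proof of Theorem \ref{hard}}

Let $L$ be the dual of the given $n$-dimensional lattice, and let $\lambda_1$ be the length to be approximated. Banaszczyk's transference theorem \cite{Ban} gives $1/2\le\lambda_1\mu(L)\le n$. So it suffices to approximate $\mu(L)$.

Take an LLL-reduced basis of $L$, scaled so that its largest Gram--Schmidt length lies in $[1,2]$. Then $\beta_n\ge2^{-(n-1)/2}$. Let $s$ be the last index with $\beta_s<2^{-2n}$, or $s=0$ if there is none. Let $L'$ be the quotient of $L$ by the first $s$ basis vectors. Their Gram--Schmidt lengths are at most $2^{-3n/2}$, whereas $\mu(L')\ge\beta_n/2$. Hence
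\[
\mu(L')\le\mu(L)\le\mu(L')+\tfrac12\sqrt n\,2^{-3n/2}\le2\mu(L').
\]
Let $k=n-s$. The case $k=1$ is trivial, so assume $k\ge2$. In the Gram--Schmidt frame, $L'$ has an upper triangular basis matrix $B$ with $2^{-2n}\le B_{ii}\le2$ and $|B_{ij}|\le B_{ii}/2$ for $j>i$. Consequently $B$ and $B^{-1}$ have operator norm $2^{O(n)}$.

Following the idea of Paz and Schnorr \cite{PS}, we approximate $L'$ by a lattice with cyclic quotient. Take an integer $q=2^{O(n)}$. Form an integer matrix $A$ by rounding the entries of $qB$ on and above the diagonal, with error at most one, and putting ones on the first subdiagonal and zeros below it. We can choose $q$ so that $A(qB)^{-1}$ is within $1/2$ of the identity in operator norm and $q\mu(L')\ge4k$. Then $\Lambda=A\Z^k$ satisfies
\[
2k\le\tfrac12q\mu(L')\le\mu(\Lambda)\le\tfrac32q\mu(L'),\qquad 2\le N=\det\Lambda\le2^{O(n^2)}.
\]
Let $\mathbf1=(1,\dots,1)$. The simplex $\Delta_{\mathbf1}$ lies in a unit ball and contains a ball of radius $1/(2k)$. So \eqref{rho} gives
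\[
\tfrac12\mu(\Lambda)\le\gap(\Lambda,\mathbf1)\le2k\mu(\Lambda).
\]

Deleting the first row and the last column of $A$ leaves a matrix of determinant one. Hence $\Z^k/\Lambda$ is cyclic. The Smith normal form yields integers $0\le c_i<N$ with $\gcd(c_1,\dots,c_k,N)=1$ and $\Lambda=\{x\in\Z^k:\sum c_ix_i\equiv0\pmod N\}$. Put
\[
a=(N+c_1,\dots,N+c_k,N).
\]
Then $\Lambda_a=\Lambda$, and $\gap(\Lambda,l_a)$ lies between $N\gap(\Lambda,\mathbf1)$ and $2N\gap(\Lambda,\mathbf1)$. By \eqref{frob}, the number $\frob(a)/(qN)$ approximates $\mu(L)$ within a factor $O(n)$. As $\log a_{k+1}=O(n^2)$, the assumed algorithm approximates $\lambda_1$ within
\[
O(n^2)\exp\big(O(n^{1-2\epsilon})\big)=\exp\big(O(n^{1-2\epsilon})\big).
\]

\end{document}
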